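# THE TOTAL INFORMATION LEAKAGE OF NO-REGRET ONLINE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mutual-information-private online gradient descent (OGD) limits what each message reveals about the current loss. This paper asks how much all $T$ messages must reveal about the whole loss sequence. At regret $O(\sqrt T)$ the answer is shown to be $\Theta(\log^3T)$ in every fixed dimension, whereas existing methods give a power of $T$. An encryption layer with memory is constructed that has dimension-free regret and leaks $O(d\log^3T+d^2\log(2d)\log T)$ nats in dimension $d$. On the Euclidean ball, every protocol with such regret leaks $\Omega(d\log^3T+d^2\log T)$ nats. Both bounds hold once $T$ exceeds a fixed polynomial in $d$, and both extend to larger regret.

***Index Terms*—** Online learning, privacy, mutual information, convex optimization, regret.

## 1. INTRODUCTION

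We study the privacy of a user who stays with an online learning service for a long time. Zhang and Venkitasubramaniam [1] place an encryption layer between the user and an untrusted learner. The layer adds Gaussian noise of variance $\sigma^2$ to each sub-gradient. For $L$-Lipschitz losses on a set of radius $B$, one message leaks at most $\frac d2\log(1+\frac{L^2}{d\sigma^2})$ nats, and the regret is at most $B\sqrt{(L^2+d\sigma^2)T}$.

Their motivating example is a navigation app. A driver reports many times, and the reports are strongly correlated. What matters to the driver is the mutual information between the entire history and everything the learner sees. At regret $O(BL\sqrt T)$, the per-message bounds add up to order $dT$. We ask how small this total can be when the layer, which runs on the user's device, may remember the past.

Let $\mathcal I_d(T,R)$ be the least total leakage compatible with regret $R$ on the Euclidean ball, and let $N=BLT/R$. We prove that

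$$c\,\big(d\log^3N+d^2\log N\big)\le \mathcal I_d(T,R)\le C\,\big(d\log^3N+d^2\log(2d)\log N\big) \tag{1}$$

whenever $R\ge CBL\sqrt T$ and $N\ge Cd^9$, with universal constants $c,C>0$. The two sides differ by a factor $O(\log 2d)$. They agree up to a universal constant when $d\log(2d)\le\log^2N$.

The upper bound rests on one observation. A loss sequence that forces the predictions to move a lot also contains trends, and following those trends earns negative regret. The layer accumulates this surplus and uses it to respond more slowly later. Each doubling of the surplus costs $O(\log^2T)$ nats in fixed dimension, and there are $O(\log T)$ doublings. The converse shows that all three logarithms are needed.

### Related work

Per-message mutual information constraints in convex learning are studied in [1, 2]. The information that a single output carries about an i.i.d. training set is studied in [3, 4], and for stochastic convex optimization in [5, 6]. Here there are $T$ causal outputs, and the losses may be arbitrarily dependent. We know of no earlier study of the optimal total leakage in this setting.

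The best bound that we can extract from the literature comes from algorithms that rarely change their prediction. The algorithm of [7, Theorem 4.5] has regret $O(BL\sqrt T)$ with $O(\sqrt{dT}\log T)$ expected switches. Rounding its predictions to a fine net gives total leakage $O(d^{3/2}\sqrt T\log^2T)$. Counting switches cannot improve the power of $T$, because $\Omega(\sqrt T)$ switches are necessary [8].

Several of our tools are borrowed. The noise is the binary-tree noise of [9, 10]. Sampling from a regularized Gibbs density follows [7]. Mixing past iterates appears in [11], and negative movement terms in regret bounds are exploited in [12]. The ellipsoid cuts are classical [13]. Our first converse uses the logarithmic gap between the Hilbert matrix and its triangular truncation [14]. The second resembles the orthogonal-vector argument used for memory lower bounds in [15].

## 2. ONLINE GRADIENT DESCENT WITH POLYLOGARITHMIC TOTAL LEAKAGE

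We first specify the model. Let $\mathcal S\subset\mathbb R^d$ be compact and convex, with $\max_{x\in\mathcal S}\|x\|\le B$. The losses $f_1,\dots,f_T$ are convex and $L$-Lipschitz on $\mathcal S$, and are fixed before play begins.

**Definition 1** (Protocol). *In round $t$ the learner predicts $w_t\in\mathcal S$ from the earlier messages. The encryption layer then sees $w_t$ and $f_t$ and sends a message $\widetilde z_t$. Both parties may randomize and keep memory. The learner's view is $V=(w_t,\widetilde z_t)_{t\le T}$.*

**Definition 2** (Regret and Total Leakage). *For a protocol $\mathcal A$,*

$$\mathrm{Regret}(\mathcal A)=\sup_{f_{1:T}}\max_{x\in\mathcal S}\mathbb E\sum_{t=1}^T[f_t(w_t)-f_t(x)],\qquad \mathrm{Leak}(\mathcal A)=\sup I(f_{1:T};V),$$

*where the last supremum is over all joint distributions of the losses. For the ball of radius $B$, $\mathcal I_d(T,R)$ is the infimum of $\mathrm{Leak}(\mathcal A)$ subject to $\mathrm{Regret}(\mathcal A)\le R$.*

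By scaling, we take $B=L=1$ from now on. By passing to its affine hull, we assume that $\mathcal S$ has interior. Logarithms are natural and $|K|$ denotes volume. We use three standard facts.

- **Borell's lemma** [16]. If $Z$ is a seminorm of a log-concave random vector, then $(\mathbb EZ^k)^{1/k}\le Ck\,\mathbb EZ$ for all $k\ge1$.
- **Brascamp–Lieb inequality** [17]. A density $e^{-\psi}$ on a convex set, with $\psi$ $\lambda$-strongly convex, has covariance at most $I/\lambda$.
- **John's theorem** [13]. Every convex body contains an ellipsoid whose dilation by $d$ about its center contains the body.

The layer has three parts. A scalar routine produces noisy bits. An epoch uses those bits to move between two points. The outer algorithm chooses the epochs and keeps account of the surplus. Throughout, $\delta>0$ is a small universal constant, fixed in Lemma 2, and $\eta=\delta^{-2}$.

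**The scalar routine.** Let $2^m$ be the least power of two that is at least $T$, and let $\Phi$ be the standard normal distribution function. Put

$$J=\sum_{k=1}^T\frac1k,\qquad \pi_k=\mathbf 1\{k=1\}+\frac1{Jk^2},\qquad \mathrm{En}(h_1,\dots,h_n)=\sum_{1\le s<t\le n}\frac{(h_t-h_s)^2}{(t-s)^2}.$$

Algorithm 1 takes a projected gradient step from a heavy-tailed average of its past iterates. The energy $\mathrm{En}$ then enters its regret with a negative sign, and the same energy controls its leakage.

---
**Algorithm 1** Noisy bits

1. Draw independent $\xi_I\sim\mathcal N(0,1)$ for the dyadic intervals $I\subset\{1,\dots,2^m\}$. Set $v_t=(m+1)^{-1/2}\sum_{I\ni t}\xi_I$ and $h_1=1/2$.
2. In round $t$, set $\hat h_t=h_t$ if $\mathrm{En}(h_1,\dots,h_t)<2\eta J$, and $\hat h_t=1/4$ otherwise.
3. Output $b_t=\mathbf 1\{g_t+v_t>0\}$, where $g_t=\Phi^{-1}(\hat h_t)$.
4. Receive a cost $y_t\in\mathbb R$ and set
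$$h_{t+1}=\arg\min_{h\in[1/4,3/4]}\Big\{\eta y_th+\tfrac12\sum_{k=1}^t\pi_k(h-h_{t+1-k})^2\Big\}.$$
---

**Lemma 1.** *Fix costs $y_1,\dots,y_n$ with $n\le T$. Let $Y_t=\sum_{s\le t}y_s$ and $U_t=\max_{0\le r\le s\le t}(Y_r-Y_s)$. Then*

$$\mathbb E\sum_{t\le n}b_ty_t\le\frac{Y_n}4-\min\Big\{1,\frac{U_n}2\Big\}+\frac1\eta+\frac\eta2\sum_{t\le n}y_t^2. \tag{2}$$

*If $g$ is extended by $g_t=\Phi^{-1}(1/4)$ for $n<t\le2^m$, then the laws of $g+v$ and $v$ satisfy $\mathrm{KL}(g+v\,\|\,v)=O(\eta\log^2T)$.*

*Proof.* Each $v_t$ is standard normal, so $\mathbb Eb_t=\hat h_t$. For $x\in[1/4,3/4]$, optimality of $h_{t+1}$ gives

$$\eta y_t(h_{t+1}-x)\le\frac12\sum_{k\le t}\pi_k\big[(h_{t+1-k}-x)^2-(h_{t+1}-x)^2-(h_{t+1}-h_{t+1-k})^2\big].$$

Add the inequality $\eta y_t(h_t-h_{t+1})\le\frac12\eta^2y_t^2+\frac12(h_{t+1}-h_t)^2$ and sum over an interval of rounds. For each lag $k$, the first two squares telescope to at most $k/4$. Since $\sum_{k\le T}k\pi_k=2$, they contribute at most $1/4$ in total. Hence, for any sequence $x_t\in[1/4,3/4]$ with at most three constant pieces,

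$$\sum_{t\le n}y_t(h_t-x_t)\le\frac1\eta+\frac\eta2\sum_{t\le n}y_t^2-\frac{\mathrm{En}(h_1,\dots,h_{n+1})}{2\eta J}. \tag{3}$$

Let $\nu\le n$ be the last index with $\mathrm{En}(h_1,\dots,h_\nu)<2\eta J$. If $\nu=n$, take $x_t=3/4$ on the interval $(r,s]$ attaining $U_n$, and $x_t=1/4$ elsewhere. If $\nu<n$, apply (3) to the first $\nu$ rounds with $x_t=1/4$; its last term is then at most $-1$. Either case gives (2).

The extended sequence $\hat h$ equals $h$ up to time $\nu$ and $1/4$ afterwards. At most $k$ pairs at distance $k$ straddle the cut, so

$$\mathrm{En}(\hat h)\le2\eta J+\frac14\sum_{k<2T}\frac1k\le3\eta J.$$

On $[1/4,3/4]$, the function $\Phi^{-1}$ is 4-Lipschitz and bounded by 1 in absolute value. Thus $\mathrm{En}(g)\le48\eta J$.

Let $\bar g_I$ be the mean of $g$ on $I$. Put $\gamma_I=\bar g_I-\bar g_{\mathrm{parent}(I)}$, with $\gamma_I=\bar g_I$ at the root. Then $g_t=\sum_{I\ni t}\gamma_I$. For siblings $I,I'$ of length $\ell$,

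$$\gamma_I^2+\gamma_{I'}^2=\frac{(\bar g_I-\bar g_{I'})^2}2\le\sum_{s\in I,\,t\in I'}\frac{(g_s-g_t)^2}{2\ell^2}\le2\sum_{s\in I,\,t\in I'}\frac{(g_s-g_t)^2}{(t-s)^2}.$$

Each pair of times occurs for exactly one pair of siblings, so $\sum_I\gamma_I^2\le1+96\eta J$. Shifting every $\xi_I$ by $\sqrt{m+1}\,\gamma_I$ turns $v$ into $g+v$. By data processing, the divergence is at most $\frac{m+1}2(1+96\eta J)$. □

**Epochs.** An epoch is given a number $0<\beta\le\delta^2$ and a log-concave density $p$ on $\mathcal S$, with mean $\mu$ and covariance $\Sigma\preceq\kappa I$. It draws an anchor $a$ near $\mu$. The anchor has a density, so the losses are almost surely differentiable there. Numbering the epoch's rounds from 1, define on $\mathcal S$

$$y_t(x)=\beta\langle\nabla f_t(a),x-a\rangle,\qquad Y_t=\sum_{s\le t}y_s,\qquad Z_t=\max_{s\le t}|Y_s|,$$

$$X_t(x)=\beta\sum_{s\le t}[f_s(x)-f_s(a)],\qquad D_t=X_t-Y_t.$$

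Convexity and the Lipschitz condition give $|y_t|\le2\beta$ and $0\le D_t-D_{t-1}\le4\beta$. We write $\mathbb E_p$ for the integral of these functions against $p$.

---
**Algorithm 2** One epoch

1. Draw $u'\sim p$ conditioned on $(u'-\mu)^\top\Sigma^{-1}(u'-\mu)\le2d$. Set $a=\mu+\delta(u'-\mu)/\sqrt{2d}$.
2. Independently draw $u\sim p$, and start a fresh copy of Algorithm 1.
3. In round $t$, if $D_{t-1}(u)<1$, choose $w_t=a+\frac18b_t(u-a)$ and then feed $y_t(u)$ to Algorithm 1. Otherwise choose $w_t=a$.
4. The epoch is *complete* after the first round $n$ with $\mathbb E_pZ_n\ge\delta$. Its *credit* is $\rho=\frac\delta{40}-\frac14\mathbb E_p\min\{D_n,1\}$.
---

The completion time and the credit do not depend on $u$ or on the noise. The conditioning event in step 1 has probability at least $1/2$, by Markov's inequality. Consequently,

$$|\langle z,a-\mu\rangle|\le\delta\sqrt{z^\top\Sigma z}\ \text{ for all }z,\qquad \text{density of }a\le2(\sqrt{2d}/\delta)^d\sup p. \tag{4}$$

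**Lemma 2.** *The following holds if $\delta$ is small enough. Fix the losses, the anchor, and a round $n$ no later than completion. Then*

$$\mathbb E_pe^{-X_n}\le2,\qquad \mathbb E\sum_{t\le n}[f_t(w_t)-f_t(a)]\le\frac1\beta+\eta\beta\kappa n. \tag{5}$$

*If the epoch is complete at round $n$, then*

$$\mathbb E_pe^{-X_n-\rho}\le e^{-\delta/50},\qquad \mathbb E\sum_{t\le n}[f_t(w_t)-f_t(a)]\le-\frac\rho\beta+\eta\beta\kappa n. \tag{6}$$

*Proof.* In this proof the implied constants do not depend on $\delta$. Write $Z=Z_n$, $M=\min\{D_n,1\}$ and $q=\mathbb E_pM$.

We have $\mathbb E_pZ\le\delta+2\beta\le2\delta$, and $Z$ is a seminorm of $x-a$. Expanding the exponential and applying Borell's lemma gives $\mathbb E_p[Z^2e^Z]=O(\delta^2)$. By (4),

$$|\mathbb E_pY_n|\le\delta(\mathbb E_pZ^2)^{1/2}=O(\delta^2),\qquad \mathbb E_py_t^2\le2\beta^2\kappa.$$

Since $e^{-D_n}\le1-M/2$, $e^{-Y_n}\ge1-Z$ and $2ZM\le Z^2+M$,

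$$e^{-X_n}\le e^{-Y_n}-\tfrac12(1-Z)M\le1-Y_n+Z^2e^Z+\tfrac14Z^2-\tfrac14M.$$

Therefore $\mathbb E_pe^{-X_n}\le\exp(-q/4+O(\delta^2))$. This proves the first inequalities in (5) and (6).

Now evaluate all functions at $u$. Let $\tau$ be the number of rounds up to $n$ in which a bit is used, and let $G_t=Y_t/4-\min\{1,U_t/2\}$. We have $D_\tau\le M+4\beta$. Convexity and Lemma 1 give

$$8\beta\,\mathbb E\Big[\sum_{t\le n}[f_t(w_t)-f_t(a)]\,\Big|\,u\Big]\le G_\tau+M+4\beta+\frac1\eta+\frac\eta2\sum_{t\le n}y_t^2. \tag{7}$$

Note that $0\le U_t\le2Z$. If $\tau<n$, then $M=1$, and $G_\tau-G_n\le\frac32Z\le Z^2+M$. Thus $G_\tau\le G_n+Z^2+M$ in all cases.

Next, $U_n\ge-\min_sY_s$ and $U_n\ge\max_sY_s-Y_n$, where $0\le s\le n$. Adding these gives $2U_n\ge Z-Y_n$. Using $\min\{1,x\}\ge x-x^2$, we obtain

$$G_\tau\le\tfrac12Y_n-\tfrac14Z+2Z^2+M.$$

Substitute this in (7) and average over $u$:

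$$\beta\,\mathbb E\sum_{t\le n}[f_t(w_t)-f_t(a)]\le\frac q4-\frac{\mathbb E_pZ}{32}+O(\delta^2)+\eta\beta^2\kappa n.$$

For small $\delta$, the first three terms sum to at most 1. When $\mathbb E_pZ\ge\delta$, they sum to at most $-\rho$. □

**The full protocol.** The layer keeps a private convex function $H$ on $\mathcal S$. Up to an allowance of $O(\sqrt T)$, the value $H(x)$ is a lower bound on the learner's expected lead over the comparator $x$. Epochs are grouped into phases, and a larger lead makes $\beta$ smaller.

---
**Algorithm 3** OGD with small total leakage

**Encryption layer:**

1. Initialize $H(x)=\sqrt T(1+\|x\|^2/2)$.
2. To start a phase, set $H_0=H$ and
$$\Delta=\min_{\mathcal S}H_0,\quad K=\{x\in\mathcal S:H_0(x)\le4\Delta\},\quad\beta=128d/\Delta,\quad p_0\propto\mathbf 1_Ke^{-dH_0/\Delta}.$$
Then subtract $1/\beta$ from $H$. During the phase, write $\Lambda=H-H_0$ and $W=\int p_0e^{-\beta\Lambda}$.
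3. Run successive epochs. Each uses the density $p=p_0e^{-\beta\Lambda}/W$ as it stands when that epoch starts.
4. After round $t$, add $f_t(\cdot)-f_t(a)$ to $H$. If the epoch is now complete, also add $\rho/\beta$.
5. If $\min_KH\ge2\Delta$, or $\min_K\Lambda\le-\Delta/4$, or $W\le e^{-384d}$, end the epoch and start a new phase.
6. Send $\widetilde z_t=\theta_t-w_{t+1}$, where $w_{t+1}$ is the next point chosen by Algorithm 2. Send $\widetilde z_T=0$.

**Learner:**

7. Starting from $\theta_1=0$, predict the projection of $\theta_t$ onto $\mathcal S$ and set $\theta_{t+1}=\theta_t-\widetilde z_t$.
---

The learner is the OGD learner of [1] with unit step size. From round 2 on, it predicts the points chosen by the layer. We analyze those points; the first round changes the regret by at most 2.

**Lemma 3.** *Consider a phase with $0<\beta\le\delta^2$. At its end, let $\Delta'=\min_{\mathcal S}H$ and $K'=\{H\le4\Delta'\}$.*

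*(a) The phase has $O(d)$ epochs. Each has $\sup p\le e^{419d}/|K|$ and admits $\kappa=128/(\beta\sqrt T)$.*

*(b) $\Delta/2\le\Delta'\le3\Delta$, and $K'\subset x^*+20(K-x^*)$ for some $x^*\in K$.*

*(c) If the phase is ended by step 5, then $|K'|^{1/d}/\Delta'^6\le\frac12|K|^{1/d}/\Delta^6$.*

*Proof.* (a) Initially $W=e$. By Lemma 2, each complete epoch multiplies $W$ by at most $e^{-\delta/50}$, and within an epoch $W$ is at most twice its starting value. So $W\le6$ throughout.

No test in step 5 holds at the start of an epoch. In particular $W>e^{-384d}$ there, which allows only $O(d)$ epochs. On $K$ we have $e^{-3d}\le|K|p_0\le e^{3d}$, and at the start of an epoch $e^{-\beta\Lambda}\le e^{32d}$. This gives the bound on $p$. Finally, $H_0$ is $\sqrt T$-strongly convex and $\Lambda$ is convex, so the Brascamp–Lieb inequality gives $\kappa=\Delta/(d\sqrt T)$.

(b) Since $|\rho|\le1/4$, one round changes $H$ pointwise by at most $2+1/(4\beta)\le1/\beta\le\Delta/4$. At the end of the phase, therefore, $\Lambda\ge-\Delta/2$ on $K$ and $\min_KH\le3\Delta$.

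The convex set $K_1=\{x\in\mathcal S:H(x)<3.5\Delta\}$ thus meets $K$ and contains no point with $H_0=4\Delta$. By continuity, $K_1\subset K$. So the minimizer $x^*$ of $H$ lies in $K$, and $\Delta/2\le\Delta'\le3\Delta$. For $x\in K'$, convexity gives $H(x^*+(x-x^*)/20)\le1.15\Delta'<3.5\Delta$. Hence

$$K'\subset x^*+20(K_1-x^*). \tag{8}$$

(c) If $\min_KH\ge2\Delta$, then $\Delta'\ge2\Delta$. By (8), the quantity in (c) is multiplied by at most $20/64$.

For the other two tests it suffices to prove $(|K_1|/|K|)^{1/d}\le1/2560$, because $\Delta'\ge\Delta/2$. Note that $\Lambda\le2.5\Delta$ on $K_1$, so $W\ge e^{-323d}|K_1|/|K|$. If $W\le e^{-384d}$, this gives $|K_1|/|K|\le e^{-61d}$.

Suppose instead that $\Lambda(x_0)\le-\Delta/4$ for some $x_0\in K$. By convexity, $\Lambda\le-\Delta/8$ on the subset $x_0+(K_1-x_0)/24$ of $K$. Thus

$$6\ge W\ge e^{-3d}e^{16d}\,24^{-d}\,|K_1|/|K|,$$

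and $(|K_1|/|K|)^{1/d}\le144e^{-13}<1/2560$. □

**Lemma 4.** *There is a universal $C_1$ such that, for $T\ge C_1d^3$, every run has $O(\log T)$ phases. Each phase has $0<\beta\le\delta^2$ and $|K|\ge(5T)^{-d}|\mathcal S|$. After round $T$, $H>0$ on $\mathcal S$.*

*Proof.* We use induction on the number $i\ge0$ of finished phases. A complete epoch of length $n$ has $\delta\le2\beta n$, so $\rho/\beta\le n/20$. Together with Lemma 3(b), this shows that the next phase has $0<\Delta\le5T$.

The function $H_0$ is $2T$-Lipschitz. So $K$ contains the copy of $\mathcal S$ shrunk by the factor $\Delta/(5T)$ about the minimizer of $H_0$. The first phase has $\Delta\ge\sqrt T$, and Lemma 3(c) therefore gives

$$\frac{\Delta^{-5}}{5T}\le\frac{(|K|/|\mathcal S|)^{1/d}}{\Delta^6}\le2^{-i}T^{-3}.$$

It follows that $\Delta\ge T^{2/5}/2$. For large $C_1$, this yields $\beta\le\delta^2$ and the volume bound, and the induction continues. Since $\Delta\le5T$, we also get $2^i\le5^6T^3$. Lemma 3(b), applied to the last phase, gives $H>0$. □

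We can now bound the leakage. Describing each epoch's two points to accuracy $1/T$ would cost $O(d\log T)$ nats. The proof reduces this to $O(d\log 2d)$ by keeping track of an ellipsoid around $K$.

**Theorem 1** (Privacy Guarantee). *Let $\mathcal A$ be Algorithm 3 and $T\ge C_1d^3$. Then*

$$\mathrm{Leak}(\mathcal A)=O\big(d\log^3T+d^2\log(2d)\log T\big).$$

*Proof.* We define a record that determines $V$, and compare its law with one fixed law. The record is used only in the analysis.

We maintain an ellipsoid $E\supset K$. By John's theorem, we may start with $E\supset\mathcal S$ and $|E|\le d^d|\mathcal S|$. At the start of each later phase, dilate $E$ by 39 about its center. By Lemma 3(b), it then contains the new $K$.

Before the first epoch of a phase, shrink $E$ as follows. Choose affine coordinates, determined by $E$, in which $E$ is the unit ball. Let $\omega=1/(4\sqrt d)$. Consider the slabs $|\langle z,x\rangle-s|\le\omega$, where $z$ and $s$ range over fixed $\omega/4$-nets of the unit sphere and of $[-1,1]$. There are $(2d)^{O(d)}$ of them. If one contains $K$, take the first such slab and replace $E$ by

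$$\{x:\|x\|^2+16(\langle z,x\rangle-s)^2\le1+1/d\}.$$

This ellipsoid contains $K$, and its volume is at most $\sqrt{e/17}\,|E|\le|E|/2$. Call this step a cut, and repeat it for as long as possible.

When no cut is possible, $K$ has width greater than $\omega$ in every direction, in the current coordinates. John's theorem then gives

$$|E|\le(2d/\omega)^d|K|. \tag{9}$$

There are $O(\log T)$ dilations, and $|E|\ge(5T)^{-d}|\mathcal S|$ always. Hence there are $O(d\log T)$ cuts in the whole run.

The record lists the dilations, cuts and epochs in order. A cut entry names its slab. An epoch entry gives the starting round, $a$, $u$, the number $\tau$ of bits used, and the vector $g+v$ of Lemma 1 with $n=\tau$. By Lemmas 3 and 4, we can pad the record with blanks to a fixed length $O(d\log T)$. The record determines all the chosen points, and hence $V$.

Define a law $Q$ on records entry by entry. The type of an entry, the slabs, and the integers in $\{1,\dots,T\}$ are uniform. The points $a$ and $u$ are uniform on the ellipsoid determined by the earlier entries. The vector has the law of $v$. This law does not depend on the losses.

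Now fix the losses $f$, let $P_f$ be the true law of the record, and apply the chain rule to $\mathrm{KL}(P_f\|Q)$.

- Each discrete item is determined by $f$ and the preceding items. These items contribute $O(d\log2d+\log T)$ per entry.
- The points $a$ and $u$ lie in $K$. By (4), Lemma 3(a) and (9), their conditional densities are at most $(2d)^{O(d)}/|E|$. They contribute $O(d\log2d)$.
- The vector $g$ is determined by $f$ and the preceding items, while $v$ is fresh. By Lemma 1, $g+v$ contributes $O(\log^2T)$.

Thus $\mathrm{KL}(P_f\|Q)=O\big(d\log T\,(d\log2d+\log^2T)\big)$ for every $f$. Under any distribution of the losses, $I(f_{1:T};V)\le\sup_f\mathrm{KL}(P_f\|Q)$. □

The regret has the same order as that of non-private OGD.

**Theorem 2** (Regret Guarantee). *Let $\mathcal A$ be Algorithm 3 and $T\ge C_1d^3$. Then $\mathrm{Regret}(\mathcal A)\le C_2\sqrt T$ for a universal constant $C_2\geq 1$.*

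*Proof.* Fix the losses and condition on all the anchors. This fixes $H$, the densities, and the endpoints of all epochs and phases. None of these depends on the points $u$ or on the noise, so those variables keep their prescribed laws.

Apply (6) to the complete epochs and (5) to the others. Each phase has at most one incomplete epoch, whose term $1/\beta$ was subtracted from $H$ in step 2. Also $\beta\kappa=128/\sqrt T$. Summing, we find that for every $x\in\mathcal S$ the final function $H$ satisfies

$$\mathbb E\Big[\sum_{t\le T}[f_t(w_t)-f_t(x)]\,\Big|\,\text{anchors}\Big]\le\sqrt T\Big(1+\frac{\|x\|^2}2\Big)-H(x)+128\eta\sqrt T+2.$$

By Lemma 4, $H(x)>0$. □

## 3. CONVERSE BOUNDS

In this section $\mathcal S$ is the unit ball, $\mathcal A$ is any protocol with $\mathrm{Regret}(\mathcal A)\le R$, where $R\ge1$, and $N=T/R$. Both proofs use only the predictions, so no choice of message format avoids them.

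**Theorem 3** (Dependence on the Horizon). *If $N$ exceeds a universal constant, then $\mathrm{Leak}(\mathcal A)\ge c\,d\log^3N$. Linear losses suffice.*

*Proof.* Let $m=\lfloor\frac12\log_2N\rfloor$, $n=2^m$ and $\ell=\lfloor T/(mn)\rfloor$. We use $m$ stages, each consisting of $n$ blocks of $\ell$ rounds. Any remaining losses are zero.

Let the vectors $\xi_{k,j}$, for $k\le m$ and $j\le n$, be independent and uniform on $\{\pm d^{-1/2}\}^d$. Throughout block $i$ of stage $k$, the loss is

$$f(w)=-\alpha_k\Big\langle w,\sum_{j<i}\frac{\xi_{k,j}}{i-j}\Big\rangle,\qquad\alpha_k=\frac{2^k}{2mn}.$$

It is 1-Lipschitz because $1+\log n\le2m$. We call the negative of a loss a gain. Put $I_k=I(\xi_{k,1},\dots,\xi_{k,n};V)$. By independence, $\sum_kI_k\le\mathrm{Leak}(\mathcal A)$.

Fix a stage $k$. Let $\bar w_i$ be the average prediction in its block $i$, and let $\hat\xi_j=\mathbb E[\xi_{k,j}\mid V]$. For a uniform sign $s$, Pinsker's inequality gives $\mathbb E(\mathbb E[s\mid V])^2\le2I(s;V)$. Summing over the independent coordinates,

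$$\sum_j\mathbb E\|\hat\xi_j\|^2\le2I_k/d.$$

By causality, $\mathbb E\langle\bar w_i,\xi_{k,j}\rangle=0$ for $j>i$. We may therefore add these terms to the learner's expected gain in the stage. Since $\bar w_i$ is a function of $V$, that gain equals

$$\ell\alpha_k\,\mathbb E\sum_{i\ne j}\frac{\langle\bar w_i,\hat\xi_j\rangle}{i-j}\le\pi\ell\alpha_k\sqrt{2nI_k/d}. \tag{10}$$

Here we used Hilbert's inequality [18]: the matrix with entries $1/(i-j)$ off the diagonal and zeros on it has operator norm at most $\pi$.

The best fixed point for stages $1,\dots,k$ gains the norm of the sum of their loss vectors. Let $c_j=\sum_{r=1}^{n-j}1/r$. By Jensen's inequality, its expected gain is at least

$$\ell\alpha_k\,\mathbb E\Big\|\sum_jc_j\xi_{k,j}\Big\|\ge\ell\alpha_k\Big(\frac12\sum_jc_j^2\Big)^{1/2}\ge\frac{\ell\alpha_k\sqrt n}2\log\frac n2. \tag{11}$$

The first inequality uses $\|x\|\ge\|x\|_1/\sqrt d$ and Khintchine's inequality $\mathbb E|\sum_j\pm c_j|\ge(\frac12\sum_jc_j^2)^{1/2}$ [19]. The second uses $c_j\ge\log(n/2)$ for $j\le n/2$.

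The regret over the first $k$ stages is at most $R$, since later losses could be replaced by zero without changing earlier predictions. So (10) and (11) give

$$\frac12\log\frac n2-\frac R{\ell\alpha_k\sqrt n}\le\pi\sum_{r\le k}2^{r-k}\sqrt{2I_r/d}.$$

The subtracted term is at most $2m^2n^{3/2}/N\le2m^2/\sqrt n$, which is below $\frac14\log(n/2)$ for large $N$. Squaring and applying the Cauchy–Schwarz inequality,

$$\frac1{16}\log^2\frac n2\le\frac{4\pi^2}d\sum_{r\le k}2^{r-k}I_r.$$

Summing over $k\le m$ yields $\mathrm{Leak}(\mathcal A)\ge dm\log^2(n/2)/(128\pi^2)$. □

The quadratic dependence on $d$ is also necessary. It already appears in absolute-loss linear regression, the example used in [1].

**Theorem 4** (Dependence on the Dimension). *If $d\ge17$ and $N\ge Cd^9$, then $\mathrm{Leak}(\mathcal A)\ge c\,d^2\log N$.*

*Proof.* Let $x_1,\dots,x_d$ be a uniformly random orthonormal basis. Let $y_1,\dots,y_d$ be independent and uniform on $\{\pm d^{-1/2}\}$. We use $d$ stages of $\lfloor T/d\rfloor$ rounds, followed by zero losses. Each round of stage $i$ has loss $|\langle x_j,w\rangle-y_j|$, for a fresh uniform index $j\le i$. The unit vector $\sum_jy_jx_j$ has zero loss.

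Let $\bar w_i$ be the average prediction in stage $i$. The regret bound and convexity give

$$\sum_{i\le d}\sum_{j\le i}\mathbb E|\langle x_j,\bar w_i\rangle-y_j|\le2d^2/N.$$

So with probability at least $5/6$, all these residuals are at most $\epsilon=12d^2/N$.

Let $s=\lfloor d/17\rfloor$. Call an index $i>s$ good if $y_i\langle x_i,\bar w_{i-1}\rangle\le0$. Since $y_i$ is independent of $(x_i,\bar w_{i-1})$, each such index is good with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$ there are at least $(d-s)/4\ge4s$ good indices. Both events hold with probability at least $1/6$. Assume for now that they do.

Let $G$ be the matrix with columns $G_i=\bar w_i-\bar w_{i-1}$ for $s<i\le d$. Form the matrix $M=(\langle x_j,G_i\rangle)$, with $i$ and $j$ ranging over the same $4s$ good indices. In absolute value, all its entries are at most 2, those with $j<i$ are at most $2\epsilon$, and those on the diagonal are at least $d^{-1/2}-\epsilon\ge1/(2\sqrt d)$.

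Setting the entries with $j<i$ to zero gives a triangular matrix $M_0$ with

$$|\det M_0|\ge(4d)^{-2s},\qquad\|M_0\|\le2d,\qquad\|M-M_0\|\le2d\epsilon.$$

Write $\sigma_k$ for the $k$th largest singular value. From $|\det M_0|\le(2d)^{2s}\sigma_{2s}(M_0)^{2s}$ we get $\sigma_{2s}(M_0)\ge1/(8d^2)$. Since the $x_j$ are orthonormal,

$$\sigma_{2s}(G)\ge\sigma_{2s}(M)\ge1/(16d^2).$$

Let $P$ be the orthogonal projection onto the top $2s$ left singular vectors of $G$. It is a function of $V$. For $j\le s$ we have $\|G^\top x_j\|\le2\epsilon\sqrt d$, and so $\|Px_j\|\le384d^{9/2}/N\le N^{-1/2}$. Thus the event

$$F=\{\|Px_j\|^2\le1/N\text{ for all }j\le s\}$$

has probability at least $1/6$.

Now suppose instead that the basis is independent of $V$. Given $V$ and $x_1,\dots,x_{j-1}$, with $j\le s$, the vector $x_j$ is uniform on the unit sphere of a subspace. That subspace contains an $s$-dimensional subspace of the range of $P$. By [20, Lemma 2.2], a uniform unit vector in dimension $d'>s$ has squared projection at most $\lambda s/d'$ on a fixed $s$-dimensional subspace with probability at most $(e\lambda)^{s/2}$, for $\lambda<1$.

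Hence $F$ has probability at most $(ed/N)^{s^2/2}\le N^{-s^2/4}$ under independence. Data processing, applied to the indicator of $F$, gives

$$\mathrm{Leak}(\mathcal A)\ge I(x_{1:d};V)\ge\frac{s^2}{24}\log N-\log2\ge c\,d^2\log N.\qquad\square$$

## 4. REGRET–LEAKAGE TRADE-OFF

Grouping rounds into blocks extends the guarantees of Section 2 to larger regret.

**Theorem 5** (Optimal Trade-off). *There are universal $c,C>0$ such that (1) holds whenever $R\ge C\sqrt T$ and $N=T/R\ge Cd^9$. The upper bound holds on every $\mathcal S$ and needs only $N\ge Cd^{3/2}$ in place of the last condition.*

*Proof.* The lower bound follows from Theorems 3 and 4. For $d<17$, Theorem 3 alone suffices.

For the upper bound, let $\ell=\lfloor R^2/(2C_2^2T)\rfloor$, so that $1\le\ell\le T$. Split the rounds into $T'=\lceil T/\ell\rceil=\Theta(N^2)$ blocks of length at most $\ell$. Run Algorithm 3 on the block sums divided by $\ell$, keeping the prediction fixed within each block. We have $T'\ge C_1d^3$. By Theorem 2, the regret is at most $\ell C_2\sqrt{T'}\le C_2\sqrt{2\ell T}\le R$. Theorem 1, with horizon $T'$, bounds the leakage. □

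The layer's memory is essential. Call a layer *memoryless* if $\widetilde z_t$ is computed from $f_t$, the learner's view so far, and fresh randomness, as in [1]. A standard strong data processing argument, of the kind used in [21], shows that such a layer must leak exponentially more.

**Proposition 1.** *On the unit ball, a memoryless layer with regret at most $T/N$, where $N\ge4$, has total leakage at least $N^2/64$.*

*Proof.* Let $f_t(w)=-s_t\langle e_1,w\rangle$, where the $s_t$ are i.i.d. signs with mean $\zeta$. Let $P_\zeta$ be the law of $V$. Under $\zeta=0$, let $\hat s_t$ be the conditional mean of $s_t$ given the view through $\widetilde z_t$.

For a memoryless layer, $dP_\zeta/dP_0=\prod_t(1+\zeta\hat s_t)$. We have $\mathbb E_0\hat s_t=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Pinsker's inequality and the chain rule therefore give, for $|\zeta|\le1/2$,

$$\mathrm{KL}(P_0\|P_\zeta)\le\zeta^2\sum_t\mathbb E_0\hat s_t^2\le2\zeta^2\,\mathrm{Leak}(\mathcal A).$$

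The regret bound forces the mean of $\frac1T\sum_t\langle e_1,w_t\rangle$ to be at least $1/2$ when $\zeta=2/N$, and at most $-1/2$ when $\zeta=-2/N$. One of these two laws is thus at total variation distance at least $1/4$ from $P_0$. For that law the divergence above is at least $1/8$, which proves the claim. □

## 5. CONCLUSION

We determined how much a no-regret learner must find out about a long sequence of losses. In fixed dimension and at regret of order $\sqrt T$, the least total leakage is $\Theta(\log^3T)$ when the encryption layer has memory, and it is $\Omega(T)$ when the layer has none. For horizons beyond a fixed polynomial in $d$, the dependence on the dimension is determined up to a factor $O(\log2d)$, which remains open.

The construction assumes that the losses are fixed in advance, and it bounds the regret in expectation. The layer stores whole loss functions, and we make no claim about its running time. Its guarantee concerns the total leakage, and does not ensure that each individual round leaks less than a small constant. Whether an efficient layer that sees only gradients can attain the same bound is left open.
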